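# ON THE PROBABILITY OF A LARGE LOSS RATIO IN VARIABLE SELECTION

Claude

*Autonomous unpublished manuscript*

Kabaila (2002, *Econometric Theory* 18, 913–925) studies a nested cosine regression with normal errors. He exhibits data-generating mechanisms under which AIC has more than twice the loss of BIC with probability above 0.13, and asks what happens when the approximation error of the largest fitted model diverges. Let $b$ denote this error in units of the error variance. We ask how fast the worst-case probability of being beaten by a fixed factor $t>1$ can be made to decay with $b$. We assume that the largest fitted dimension $K_n$ satisfies $K_n\to\infty$ and $K_n=o(n)$, and that $b\le K_n$. We find the exact exponential rate for AIC, the best rate for criteria with a penalty proportional to the dimension, and the supremum of the rates of all selection rules. AIC is suboptimal for every $t$. A criterion with a proportional penalty can be optimal among all rules if and only if $t\le t_1$, where $t_1\approx1.735$. For $t=2$ the three rates are approximately 0.065, 0.085, and 0.090.

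## 1. INTRODUCTION

Shibata (1981) proves that AIC (Akaike, 1974) is asymptotically efficient for each fixed data-generating mechanism in a class of infinite-dimensional regressions. Kabaila (2002) shows that the resulting preference for AIC over BIC (Schwarz, 1978) does not survive when the data length is fixed and the mechanism varies. His measure of performance is the probability that one loss exceeds a multiple of the other. His example makes the approximation error of the largest model negligible, and he closes by asking whether a diverging approximation error restores the superiority of AIC.

This suggests a way of ranking all selection rules. How quickly, as the approximation error grows, can a rule make itself unlikely to be beaten by a given factor? Which rule does so most quickly?

That the probability should become small is to be expected from the oracle inequalities of Kneip (1994) and Birgé and Massart (2007); for time series see Jirak and Köstenberger (2024). Chernousova, Golubev, and Krymova (2013) and Bellec and Yang (2019) obtain smaller remainders by averaging models instead of selecting one. To our knowledge, none of this work determines the best tail constant that can accompany a given leading constant $t$, for AIC or for selection in general. Exact error exponents have been studied for identifying a true order (Chambaz, 2006), which is a different problem. Shibata (1986) chooses the penalty by a minimax criterion based on expected loss, and Arlot (2019) surveys the evidence for penalizing slightly more than AIC does.

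In Section 2 we define the exponent of a selection rule. In Section 3 we compute it for AIC and find the best penalty. In Section 4 we optimize over all rules and determine exactly when the best penalty can be improved upon. Our probability bounds use exponential tilting (Chernoff, 1952). The main work is to show that the upper and lower bounds meet.

## 2. THE DATA-GENERATING MECHANISMS AND THE EXPONENT OF A RULE

We work in the setting of Kabaila (2002). Let $c_k$ have components $\cos(2\pi(k-1)i/n)$, $i=0,\ldots,n-1$, and let

$$Y=\sum_{k=1}^\infty \frac{\beta_k}{k}c_k+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n).$$

Here $\beta\in\mathcal B$, meaning that $\beta$ is square summable, has infinitely many nonzero components, and defines a twice differentiable regression function. Put $N=\lfloor n/2\rfloor$. The following is assumed throughout.

**Assumption A.** The integers $K=K_n$ satisfy $K_n<N$, $K_n\to\infty$, and $K_n=o(n)$.

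For $1\le j\le K$, model $j$ is the least squares fit on $c_1,\ldots,c_j$. Its loss $d(j)$ is the squared distance from the fitted vector to $EY$, and $n\hat\sigma^2(j)$ is its residual sum of squares. A *rule* $\bar j=\bar j_n(Y)$ chooses one of these models. An *information criterion* is a rule that minimizes

$$n\log\hat\sigma^2(j)+\lambda j,$$

where $\lambda>0$ may depend on $n$ and $Y$. AIC, denoted $\hat j$, has $\lambda=2$. BIC, denoted $\tilde j$, has $\lambda=\log n$.

The vectors $c_1,\ldots,c_N$ are orthogonal (Kabaila, 2002, Lemma A.1). Normalize them and extend them to an orthonormal basis. In this basis $Y/\sigma$ has coordinates $Z_i=\mu_i+\xi_i$, with the $\xi_i$ independent and standard normal. Then $n\hat\sigma^2(j)=\sigma^2\sum_{i>j}Z_i^2$ and $d(j)=\sigma^2\{D(j)+b\}$, where

$$D(j)=\sum_{i\le j}\xi_i^2+\sum_{j<i\le K}\mu_i^2,\qquad b=\sum_{i>K}\mu_i^2 .$$

In Kabaila's notation, $\sigma^2b=\|\beta-\beta^{(n)}(K_n)\|^2_{M_n}$.

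Fix $t>1$. The *exponent* $I(\bar j)$ is the supremum of the numbers $I\ge0$ for which there are $C$ and $n_0$ such that

$$P\Big(d(\bar j)>t\min_{k\le K}d(k)\Big)\le Ce^{-Ib}\tag{1}$$

for all $n\ge n_0$ and all $(\beta,\sigma)$ with $\beta\in\mathcal B$ and $b\le K_n$. We define $I(\bar j\mid\mathrm{BIC})$ in the same way, with $d(\tilde j)$ in place of the minimum. Clearly $I(\bar j)\le I(\bar j\mid\mathrm{BIC})$.

The exponents are expressed through three elementary functions. For $0<g<1$ put

$$\kappa=1+(t-1)g,\qquad \ell=\log\kappa,\qquad v_0=\kappa/(1-g)^2 .$$

For $\tau,v>0$ define

$$f_{\tau,h}(v)=(h-\tau)v-\log h,\qquad F_\tau(v)=\min_{h\ge\tau^2/\kappa}f_{\tau,h}(v).$$

The minimum is attained at $h_\tau(v)=\max(1/v,\tau^2/\kappa)$. The function $F_\tau$ is concave and continuously differentiable, and its tangents are the lines $f_{\tau,h}$ with $h\ge\tau^2/\kappa$. Write $A=F_{1-g}$, so that

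$$A(v)=\begin{cases}1-(1-g)v+\log v,& v\le v_0,\\[2pt] \log v_0-tg(1-g)v/\kappa,& v\ge v_0.\end{cases}$$

Write $R=F_1$. This function is negative except for $R(1)=0$. Finally, let

$$U(v)=\frac{g(1+tg)}{\kappa}\,v-\log\frac{(1+tg)^2}{\kappa},$$

and let $U'$ denote its slope. For $v\ge1$ we have $F_{1+tg}(v)=U(v)$ and $F_\kappa(v)=-\ell$.

These functions arise as follows. To compare a chosen model $j$ with a rival $k$, set $\tau_i=1-g\,1\{i\le j\}+tg\,1\{i\le k\}$. Then

$$g\{D(j)-tD(k)\}=\sum_{i\le K}\{(1-\tau_i)\xi_i^2+(\tau_i-\kappa)\mu_i^2\}.\tag{2}$$

Let $\varphi(\cdot\,;\mu,v)$ be the normal density with mean $\mu$ and variance $v$. Completing the square gives

$$\varphi(z;\mu,1)\,e^{\{(1-\tau)(z-\mu)^2+(\tau-\kappa)\mu^2-f_{\tau,h}(z^2)\}/2}
=e^{(\tau^2/h-\kappa)\mu^2/2}\,\varphi\Big(z;\frac{\tau\mu}{h},\frac1h\Big).\tag{3}$$

Thus $A$, $U$, $R$, and $-\ell$ correspond respectively to coordinates fitted only by $j$, only by $k$, by neither, and by both.

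## 3. A COMPARISON OF INFORMATION CRITERIA

Since $A(1)=g>0$, the function $A$ has a unique zero $\lambda_+(g)$ in $(1,\infty)$. Let $\lambda_-(g)$ be the zero of $U$. By Lemma A.1, $\lambda_+$ increases from $1+1/t$ to infinity and $\lambda_-$ decreases from $1+t$. We may therefore define $g_1$, $g_2$, and $\lambda(t)$ by

$$\lambda_+(g_1)=2,\qquad \lambda_+(g_2)=\lambda_-(g_2)=\lambda(t).$$

**THEOREM 3.1.** *Suppose Assumption A holds, and fix $t>1$.*

(a) $I(\hat j)=I(\hat j\mid\mathrm{BIC})=(t-1)g_1/2$.

(b) *The information criterion with $\lambda=\lambda(t)$ has exponent $(t-1)g_2/2$. No information criterion has a larger exponent, even if its $\lambda$ depends on the data.*

(c) *We have $g_1<g_2$ and $2<\lambda(t)<1+t$. Also, $\lambda(t)/\log t\to1$ as $t\to\infty$.*

**Proof.** Part (c) is proved in Appendix A, where we also show that $\lambda_-(g_1)>2$. As proved in Appendix B, a constant penalty with $\lambda_+(g)<\lambda<\lambda_-(g)$ satisfies (1) with $I=(t-1)g/2$. This applies to $\lambda=2$ for every $g<g_1$, and to $\lambda=\lambda(t)$ for every $g<g_2$. As proved in Appendix D, $I(\hat j\mid\mathrm{BIC})\le(t-1)g/2$ for every $g>g_1$, and every information criterion has exponent at most $(t-1)g/2$ for every $g>g_2$. ■

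The formula for $A$ shows that $g_1=(1-\log2)/2$ when

$$t\ge t_0=\frac{(1+\log2)\log2}{1-\log2}\approx3.82 .$$

For $t<t_0$, the value $g_1$ is smaller and satisfies $2tg(1-g)=\kappa\log v_0$.

Kabaila's example has $\mu_2=\cdots=\mu_K=0$. For such mechanisms (3) permits $h=1/2$ on the overfitted coordinates, so the bound for AIC against BIC holds for every $g<(1-\log2)/2$. Hence these mechanisms are not least favorable at his factor $t=2$. Weak nonzero coefficients do more harm.

## 4. A COMPARISON OF ALL SELECTION RULES

Define

$$\rho=\max_{v\ge1}\frac{A(v)}{\max\{-U(v),\ell\}},\qquad \rho_0=\frac{t(1-g)}{1+tg}.$$

The slope of $A$ on $[v_0,\infty)$ is $-\rho_0U'$. Call $g\in(0,1)$ *feasible* if

$$\rho<\rho_0\qquad\text{and}\qquad \min\{A(v),R(v)\}+\rho U(v)<0\quad\text{for all }v\ge1 .\tag{4}$$

Let $g_3$ be the supremum of the feasible values. Our main result is the following.

**THEOREM 4.1.** *Suppose Assumption A holds, and fix $t>1$.*

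(a) *The supremum of $I(\bar j)$ over all rules is $(t-1)g_3/2$. It is unchanged if the rules may use $\sigma$.*

(b) *There is a constant $t_1\in(1,\infty)$ such that $g_3=g_2$ for $t\le t_1$ and $g_3>g_2$ for $t>t_1$. It is the unique $t$ at which $g=g_2$ satisfies*

$$\frac{g(1+tg)}{(1-g)^2}=2\log\frac{1+tg}{1+(t-1)g}.$$

Numerical evaluation of these formulas gives $t_1\approx1.735$ and, for $t=2$, the following approximate values.

| Rules | $g$ | Exponent |
|---|---|---|
| AIC | 0.130 | 0.065 |
| Best information criterion, $\lambda(2)\approx2.20$ | 0.170 | 0.085 |
| Supremum over all rules | 0.180 | 0.090 |

**Proof.** Let $g$ be feasible. We construct a rule that satisfies (1) with $I=(t-1)g/2$.

Choose $r\in(\rho,\rho_0)$ close to $\rho$. The concave functions $A+r\min(U,-\ell)$ and $\min(A,R)+rU$ are then negative on $[1,\infty)$. They increase on $(0,1]$ and have negative slopes at infinity. So each is bounded above on $(0,\infty)$ by $-c(1+v)$ for some $c>0$.

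For a small $\eta>0$, add $\eta(1+v)$ to each of $A$, $R$, and $U$, and call the results $A^\eta$, $R^\eta$, and $u$. Put $\ell'=\ell-\eta>0$. We use four lines:

- $a_1$ is the tangent to $A^\eta$ at a maximizer of $A^\eta+r\min(u,-\ell')$.
- $a_2$ and $a_0$ are the tangents to $A^\eta$ and $R^\eta$ at a maximizer of $\min(A^\eta,R^\eta)+ru$.
- $a_3$ is the line that coincides with $A^\eta$ on $[v_0,\infty)$.

Passing to the tangents preserves the value and the one-sided derivatives at each maximizer, so it preserves the maximum. Also, $a_3+ru$ has negative slope for small $\eta$. Hence there is a $C_0\ge0$ such that, for all $v\ge0$,

$$a_1+r\min(u,-\ell')\le0,\qquad \min(a_2,a_0)+ru\le0,\qquad a_3+ru\le C_0 .\tag{5}$$

Let $V_i=\sigma^2Z_i^2/\hat\sigma^2(K)$, which is observable. For a line $a$ write $S_a(k,j)=\sum_{k<i\le j}a(V_i)$. The rule is as follows.

1. Let $J$ maximize $S_u(0,j)$ over $1\le j\le K$. Call $j\le J$ *safe* if $S_u(j,J)\le j\ell'$. Let $p\ge1$ be the least index such that $p,\ldots,J$ are all safe. Let $q$ minimize $S_{a_2}(p,j)$ over $p\le j\le J$.
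2. If $p=1$, choose $q$. Otherwise let $m$ minimize $S_{a_1}(0,j)$ over $1\le j<p$, and choose $m$ if it is safe.
3. If no choice has been made, choose $q$ when $S_{a_2}(p,J)\le S_{a_0}(p,J)$, and choose $p$ otherwise.

Step 1 resembles the method of Lepski (1990), in that it moves to smaller models for as long as a test permits.

The chosen index $\bar j$ is always safe. So for every rival $k>\bar j$,

$$-\bar j\ell'+S_u(\bar j,k)\le-\bar j\ell'+S_u(\bar j,J)\le0.\tag{6}$$

Now consider rivals $k<\bar j$. By the definitions of $m$ and $q$,

$$S_{a_1}(k,m)\le0\quad(1\le k<m),\qquad S_{a_2}(k,q)\le0\quad(p\le k<q).\tag{7}$$

There remain the rivals $k<p$ when Step 3 is reached. In that case both $m$ and $p-1$ are unsafe. Thus $S_u(m,J)>0$ and $S_u(p-1,J)>(p-1-m)\ell'$, which together give

$$\min\{S_u(m,p-1),-(p-1-m)\ell'\}+u(V_p)+S_u(p,J)>0 .$$

Apply the three inequalities (5) at the average of the $V_i$ over $(m,p-1]$, at their average over $(p,J]$, and at $V_p$, respectively. Multiply by the numbers of terms and add. Since $S_{a_1}(k,p-1)\le S_{a_1}(m,p-1)$ for $1\le k<p$, we obtain

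$$S_{a_1}(k,p-1)+a_3(V_p)+\min\{S_{a_2}(p,J),S_{a_0}(p,J)\}\le C_0 .\tag{8}$$

If $p$ is chosen, the minimum is $S_{a_0}(p,J)$. If $q$ is chosen, the minimum is at least $S_{a_2}(p,q)$.

As proved in Appendix B, (6)–(8) imply (1) with $I=(t-1)g/2$.

Conversely, Appendix D shows that if $g$ is infeasible then every rule has exponent at most $(t-1)g/2$, even when $\sigma$ is known. In particular, every $g<g_2$ is feasible by Theorem 3.1. Values near 1 are infeasible, because $\rho_0\to0$ as $g\to1$ while $\rho\ge g/\{2\log(1+t)\}$. This proves (a).

The feasible set is open, since the inequalities (4) are strict and the second is automatic for large $v$, locally uniformly in $g$. So $g_3>g_2$ if $g_2$ is feasible. If $g_2$ is infeasible, the converse bound gives $g_3=g_2$. Appendix E determines which case occurs, and this proves (b). ■

The same constants solve a problem about oracle inequalities that does not involve $b$.

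**COROLLARY 4.2.** *Suppose we observe independent $Z_i\sim\mathcal N(\mu_i,1)$, $i\le K$. Fix $t>1$ and consider the requirement that, for some finite $C$,*

$$P\Big(D(\bar j)>t\min_kD(k)+y\Big)\le Ce^{-gy/2}\qquad\text{for all }K,\ \mu,\text{ and }y\ge0 .$$

*The supremum of the $g$ for which this holds is $g_1$ for the $C_p$ rule of Mallows (1973). The supremum over all rules is $g_3$.*

**Proof.** Use Appendix B with $s^2=1$, and with $\Lambda=2$ for $C_p$. Use Appendices C and D with $K=M$ and $y=(t-1)b$, omitting the step that introduces the approximation error. ■

## 5. DISCUSSION

Kabaila's question has a positive answer up to any fixed factor $t>1$, and Theorem 3.1 gives the exact rate. If the restriction $b\le K_n$ is dropped, Appendix B still gives, for each $I<(t-1)g_1/2$ and all large $n$,

$$P\big(d(\hat j)>t\,d(\tilde j)\big)\le Ce^{-Ib}+e^{-cn}\qquad\text{for all }(\beta,\sigma).\tag{9}$$

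Nevertheless, this type of comparison never selects AIC as the best rule. It selects a larger penalty, which tends to 2 only as the tolerated factor tends to 1. For $t\le t_1$ nothing improves on that penalty. For $t>t_1$ one must leave the class of information criteria, and tuning $\lambda$ from the data does not help.

We have treated only normal errors, nested models, and fixed $t$. The constants $C$ have not been optimized, so the table describes decay rates and not probabilities at moderate $b$. For $t>t_1$ we have shown that the optimal exponent is approached by explicit rules, but not that a single rule attains it.

## APPENDIX A

Here we establish the properties of $\lambda_\pm$ and prove Theorem 3.1(c).

**LEMMA A.1.** *The functions $\lambda_\pm$ are continuous in $(g,t)$.*

(a) *For $t\ge1$, $\lambda_+$ increases strictly in $g$ from $1+1/t$ to infinity, and $\lambda_-$ decreases strictly in $g$ from $1+t$.*

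(b) *For fixed $g$, $\lambda_+$ is nonincreasing in $t$ and $\lambda_-$ is nondecreasing in $t$.*

(c) *For $t>1$, $\lambda_-(g_1)>2$.*

**Proof.** (a) Let $\tau$ be $1-g$ or $1+tg$, and let $h=h_\tau(v)$. Differentiating in each of the two regimes of $h$ gives

$$g\frac{\partial F_\tau(v)}{\partial g}-F_\tau(v)=(hv-1)\frac{(\tau-\kappa)^2}{\kappa\tau^2}+\frac1h-1+\log h .$$

The right side is positive when $h\ne1$.

At the zero $\lambda_+$ of $A$ we have $h<1$ and $A'<0$. For $U$, take $h=(1+tg)^2/\kappa>\tau>1$. Then $h\lambda_-=h\log h/(h-\tau)>1$, so $U=F_{1+tg}$ near $\lambda_-$. The implicit function theorem now gives continuity and strict monotonicity.

As $g\to0$, we have $A(v)/g\to1+t-tv$ for $v>1$, and $U(v)/g\to v-1-t$. Finally, $\lambda_+>1/(1-g)$, because $A$ increases on $[1,1/(1-g)]$.

(b) Increasing $t$ relaxes the constraint that defines $A$, so it cannot increase $A$. For $\tau=1+tg$, the substitution $w=h-\tau$ gives

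$$F_\tau(v)=\min\{wv-\log(\tau+w):\ w>0,\ w\tau/(\tau+w)\ge g\},\tag{A.1}$$

which is nonincreasing in $\tau$ and increasing in $v$.

(c) At $g=g_1$ write $h_{1-g}(2)=e^{-x}$, so that $0<x\le\log2$. The equation $A(2)=0$ and the constraint $e^{-x}\ge(1-g_1)^2/\kappa$ give

$$g_1=1-e^{-x}-x/2,\qquad tg_1\ge x/2+x^2e^x/4 .$$

Put $g'=x/2-x^2e^{-x}/4$. Then $g_1<g'<1$, because $(x-1)e^x+1>x^2/2$. Moreover,

$$tg_1g'\ge\frac{x^2}{4}\Big(1+x\sinh x-\frac{x^2}4\Big)\ge\frac{x^2}{4}\ge 2\cosh x-2-x\sinh x+\frac{x^2}{4}=g_1\Big(e^x-1-\frac x2\Big).$$

Thus $1+tg'+x/2\ge e^x$. It follows that $w=x/2$ satisfies the constraint in (A.1) at $g'$ and gives $U(2)\le0$ there. Hence $\lambda_-(g_1)>\lambda_-(g')\ge2$. ■

Parts (a) and (c) imply $g_1<g_2$ and $2<\lambda(t)<1+t$. As $t\to\infty$, we have $\lambda_-(g)\sim g^{-1}\log t$, uniformly for $g$ bounded away from zero. For each fixed $g$, $\lambda_+(g)$ stays bounded by (b). Hence $g_2\to1$ and $\lambda(t)\sim\log t$.

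## APPENDIX B

Here we prove the upper bounds on probabilities. Fix $g$, $\eta>0$, $C_0\ge0$, and a finite set $\mathcal F$ of pairs $(\tau,h)$ with $h\ge\tau^2/\kappa$.

A *certificate* for $(j,k)$ is a sequence $(\tau_i,h_i)\in\mathcal F$, $i\le L$, where $\max(j,k)\le L\le K$ and $\tau_i$ is as in (2). It must change value at most three times and satisfy

$$\sum_{i\le L}\{f_{\tau_i,h_i}(Z_i^2)+\eta\}\le C_0 .$$

**LEMMA B.1.** *There is a $C$, not depending on $K$, $\mu$, or $y$, such that*

$$P\big(\text{some }(j,k)\text{ has a certificate and }D(j)-tD(k)>y\big)\le Ce^{-gy/2}.$$

**Proof.** For a fixed sequence of length $L$, put

$$X=\sum_{i\le L}\{(1-\tau_i)\xi_i^2+(\tau_i-\kappa)\mu_i^2-f_{\tau_i,h_i}(Z_i^2)\}.$$

By (3), $Ee^{X/2}\le1$. The terms of (2) with $i>L$ are nonpositive. So if this sequence certifies a pair with $D(j)-tD(k)>y$, then $X>gy+\eta L-C_0$. There are at most $|\mathcal F|^4L^3$ sequences of length $L$. Apply Markov's inequality and sum over $L$. ■

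The event $d(j)>t\,d(k)$ is the event $D(j)-tD(k)>(t-1)b$.

Let $s^2=\hat\sigma^2(K)/\sigma^2$. Then $ns^2$ is chi-square with $n-K$ degrees of freedom and noncentrality $b$. For fixed $\delta>0$, $b\le K$, and large $n$, we have $P(|s^2-1|>\delta)\le e^{-cn}$. Since $b=o(n)$, this is at most $e^{-(t-1)gb/2}$ for large $n$. To prove (1) with $I=(t-1)g/2$, it therefore suffices to certify $(\bar j,k)$ for every $k\ne\bar j$ on the event $|s^2-1|\le\delta$.

*Information criteria.* The inequality $\log x\le x-1$ shows that any information criterion $\bar j$ also minimizes

$$\sum_{i>j}Z_i^2+\Lambda j,\qquad \Lambda=\lambda\hat\sigma^2(\bar j)/\sigma^2 .\tag{B.1}$$

Comparison with model $K$ gives $\lambda s^2\le\Lambda\le\lambda s^2e^{\lambda K/n}$. By (B.1), the average of $Z_i^2$ over $(k,\bar j]$ is at least $\Lambda$ when $k<\bar j$. The average over $(\bar j,k]$ is at most $\Lambda$ when $k>\bar j$.

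Suppose $\lambda$ is constant and $\lambda_+(g)<\lambda<\lambda_-(g)$. The tangent $a$ to $A$ at $\lambda$ is decreasing, and $a(\lambda)$ and $U(\lambda)$ are both negative. For small $\delta$ and $\eta$ and large $n$, each of $a(\Lambda)$, $U(\Lambda)$, and $-\ell$ is at most $-\eta$. Use $f_{\kappa,\kappa}=-\ell$ on the coordinates common to the two models, and use $a$ or $U$ on those between them. This gives a certificate.

For (9), recall that $\tilde j\le\hat j$ when $\log n>2$ (Kabaila, 2002, Lemma D.1). Only rivals $k<\hat j$ then arise, and only the event $s^2\ge1-\delta$ is needed. Its complement has probability at most $e^{-cn}$ for every $b$.

*The rule of Section 4.* Each of $u,a_0,a_1,a_2,a_3$ has the form $f_{\tau,h}(v)+\eta(1+v)$ with $h\ge\tau^2/\kappa$. Since $Z_i^2=s^2V_i$, for small $\delta$ we have

$$f_{\tau,h}(Z_i^2)+\eta\le f_{\tau,h}(V_i)+\eta(1+V_i).$$

Each coordinate common to the two models contributes $f_{\kappa,\kappa}+\eta=-\ell'<0$. Hence (6) and (7) give certificates with $L=\max(\bar j,k)$. Inequality (8) gives one with $L=J$ when $p$ is chosen, and with $L=q$ when $q$ is chosen.

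## APPENDIX C

Here we give the change of measure behind all the bounds in the other direction. Take $\sigma=1$ and fix $g$.

A *profile* specifies, for each large $M$, variances $v^{(1)},\ldots,v^{(M)}$ from a fixed finite subset of $(1,\infty)$. It also specifies means $\zeta_i$, with $\zeta_i=0$ for $i<M$ and $\zeta_M^2=O(M)$. We require $v^{(M)}=v_0$ whenever $\zeta_M\ne0$.

Under the law $Q$, the $Z_i$ are independent, with $Z_i\sim\mathcal N(\zeta_i,v^{(i)})$ for $i\le M$ and $Z_i\sim\mathcal N(0,1)$ for $i>M$. For $j,k\le M$ put

$$W(j,k)=\sum_{i\le M}F_{\tau_i}(E_QZ_i^2).$$

**LEMMA C.1.** *Suppose that for all large $M$ there is a set $\mathcal J\subset\{1,\ldots,M\}$ with*

$$\liminf_{n\to\infty}Q(\min(\bar j,M)\in\mathcal J)\ge1/2 .$$

*Suppose also that each $j\in\mathcal J$ has a rival $k\le M$ with $W(j,k)\ge-o(M)$, uniformly in $j$. Then $I(\bar j)\le(t-1)g/2$. If the rival is always $k=1$, the same bound holds for $I(\bar j\mid\mathrm{BIC})$.*

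**Proof.** Fix a small $\epsilon>0$ and a large $M$. Some $j\in\mathcal J$ satisfies $Q(\min(\bar j,M)=j)\ge1/(3M)$ for infinitely many $n$. Consider only those $n$, and let $k$ be the rival of $j$.

Put $h_i=h_{\tau_i}(v^{(i)})$. Draw independent means

$$\mu_i\sim\mathcal N\big(h_i\zeta_i/\tau_i,\ h_i(h_iv^{(i)}-1)/\tau_i^2\big),\qquad i\le M,$$

and set $\mu_i=0$ for $i>M$. Let $\tilde P$ be the joint law of $(\mu,Z)$ when $Z$ follows the regression model given $\mu$. Let $\tilde Q$ be the same law, except that $Z_i\mid\mu_i\sim\mathcal N(\tau_i\mu_i/h_i,1/h_i)$ for $i\le M$. Under $\tilde Q$ the data have law $Q$.

For each $i\le M$, either $h_i=\tau_i^2/\kappa$ or $\mu_i=0$. Therefore (2) and (3) give

$$2\log\frac{d\tilde Q}{d\tilde P}=gT-G,\qquad T=D(j)-tD(k),\qquad G=\sum_{i\le M}f_{\tau_i,h_i}(Z_i^2).$$

We have $E_{\tilde Q}G=W(j,k)$. Write $T_0=E_{\tilde Q}T$. The $h_i$ lie in a fixed finite set that excludes 1. The formula for the Kullback–Leibler divergence between normal laws therefore gives

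$$gT_0-W(j,k)\ge\sum_{i\le M}(1/h_i-1+\log h_i)\ge cM .$$

Put $b=(T_0-\epsilon M)/(t-1)$. Then $b\ge c'M$, where $c'>0$ does not depend on $\epsilon$ for small $\epsilon$.

Both $T$ and $G$ are sums of $M$ independent quadratic polynomials in centered normal variables. Apart from constants, their coefficients are bounded, except for linear coefficients of order $\sqrt M$ at $i=M$. By the Chernoff bound, both are within $\epsilon M$ of their means outside an event of $\tilde Q$-probability at most $e^{-c(\epsilon)M}$. When they are, and $M$ is large,

$$T>(t-1)b,\qquad \frac{d\tilde Q}{d\tilde P}\le e^{(t-1)gb/2+2\epsilon M}.$$

Also $D(\bar j)\ge D(\min(\bar j,M))$, because $\mu_i=0$ for $M<i\le K$. Consequently

$$\tilde P\big(D(\bar j)-tD(k)>(t-1)b\big)\ge\frac1{4M}\,e^{-(t-1)gb/2-2\epsilon M}.\tag{C.1}$$

We now introduce the approximation error. For $K<i\le N$, replace $\mu_i=0$ by $\pm\{b/(N-K)\}^{1/2}$, with independent fair signs. The density of these coordinates of $Z$, relative to the standard normal law, has second moment $\cosh(b/(N-K))^{N-K}$. This tends to 1 as $n\to\infty$ with $M$ fixed, so the probability in (C.1) changes by $o(1)$.

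Thus, for infinitely many $n$, some fixed $\mu$ has approximation error $b\le K_n$ and satisfies

$$P\big(d(\bar j)>t\,d(k)\big)\ge\frac1{5M}\,e^{-(t-1)gb/2-2\epsilon M}.$$

This $\mu$ comes from a member of $\mathcal B$. Take $\beta_{in+1}=2^{-in}$ for $i\ge1$, and let all other components beyond the $N$th be zero. Since $c_{in+1}=c_1$, we can then solve for $\beta_1,\ldots,\beta_N$.

Any $I$ for which (1) holds therefore satisfies $I\le(t-1)g/2+2\epsilon/c'$, as we see by letting $M\to\infty$. Now let $\epsilon\to0$.

For the last assertion, fix $M$. Under $Q$, the averages of $Z_2^2,\ldots,Z_j^2$ are bounded in probability, uniformly in $j$, by the strong law. For BIC, the quantity $\Lambda\ge s^2\log n$ in (B.1) diverges in probability. Hence $Q(\tilde j=1)\to1$, and the event in (C.1) may be intersected with $\{\tilde j=1\}$. ■

## APPENDIX D

Here we supply the profiles for Lemma C.1. The means are zero unless specified.

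*AIC, with $g>g_1$.* Let every variance be $v=\lambda_+(g)>2$. For fixed $M$, $\Lambda\to2$ in $Q$-probability. If $\hat j<M$, then by (B.1) the average of $Z_i^2$ over $(\hat j,M]$ is at most $\Lambda$. By the strong law we may therefore take $\mathcal J=\{j:M-\sqrt M<j\le M\}$. With the rival $k=1$,

$$W(j,1)=-\ell+(j-1)A(v)+(M-j)R(v)\ge-O(\sqrt M).$$

*Any information criterion, with $g>g_2$.* Here $A(\lambda(t))>0$ and $U(\lambda(t))>0$. Let $v^{(i)}=\lambda(t)$ for $i<M$, let $v^{(M)}=v_0$, and let $\zeta_M^2=M^{7/8}$. Put $S(j)=\sum_{1<i\le j}\{Z_i^2-\lambda(t)\}$.

Whatever the value of $\Lambda$, (B.1) shows that $1<\bar j<M$ implies

$$S(\bar j)\ge\frac{\bar j-1}{M-1}S(M).$$

Under $Q$, $S(M)/M^{7/8}\to1$ in probability and $\max_{j<M}|S(j)|=O_p(M^{1/2})$. So we may take $\mathcal J=\{j\le M^{3/4}\}\cup\{M\}$. For $j\le M^{3/4}$ we have $W(j,M)\ge-j\ell$. Also $W(M,1)\ge-O(M^{7/8})$.

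*Any rule, with $g$ infeasible.* We take $\mathcal J=\{1,\ldots,M\}$. Let $v_1$ attain the maximum that defines $\rho$. Then $v_1>1$, because the ratio increases on $[1,1/(1-g)]$. Put $w=\max\{-U(v_1),\ell\}$, so that $A(v_1)=\rho w$.

First suppose $\rho\ge\rho_0$. Let $v^{(i)}=v_1$ for $i<M$, let $v^{(M)}=v_0$, and let $\zeta_M^2=Mw/U'$. For $j<M$,

$$W(j,M)=-j\ell+(M-1-j)U(v_1)+U(\zeta_M^2+v_0)\ge-O(1).$$

The remaining choice $j=M$ has $W(M,1)\ge M(\rho-\rho_0)w-O(1)\ge-O(1)$.

Otherwise some $v_2\ge1$ satisfies $\min\{A(v_2),R(v_2)\}+\rho U(v_2)\ge0$. We may take $v_2>1$, since this expression has positive derivative at 1. Then $U(v_2)>0$, because $R(v_2)<0$. Put

$$p=\Big\lfloor \frac{M\,U(v_2)}{w+U(v_2)}\Big\rfloor .$$

Let the first $p$ variances be $v_1$ and the rest $v_2$. For $j\le p$,

$$W(j,M)\ge-pw+(M-p)U(v_2)\ge0 .$$

For $j>p$,

$$W(j,1)\ge p\rho w+(M-p)\min\{A(v_2),R(v_2)\}-O(1)\ge-O(1).$$

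In each case Lemma C.1 gives the bound used in Sections 3 and 4.

## APPENDIX E

Here we decide when $g_2$ is feasible.

**LEMMA E.1.** *The value $g=g_2$ is infeasible if and only if $U(v_0)\le-\ell$.*

**Proof.** Write $\lambda=\lambda(t)$. Since $A(\lambda)=U(\lambda)=0$, the tangent to $A$ at $\lambda$ is $-\rho_1U$ for some $\rho_1\in(0,\rho_0]$.

If $U(v_0)\le-\ell$, then $v_0<\lambda$. So $A=-\rho_0U$ on $[v_0,\infty)$. Evaluating the ratio that defines $\rho$ at $v_0$ gives $\rho\ge\rho_0$.

Now suppose $U(v_0)>-\ell$. We have

$$A\le-\rho_1U\le\rho_1\max(-U,\ell).$$

The first inequality can be an equality only at $v=\lambda$ or at $v\ge v_0$, and at those points the second is strict. Hence $\rho<\rho_1\le\rho_0$. For $v>\lambda$ we get $A+\rho U\le(\rho-\rho_1)U<0$. For $1\le v\le\lambda$ we get $R+\rho U<0$, since both terms are nonpositive and they do not vanish together. So (4) holds. ■

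The inequality $U(v_0)\le-\ell$ can be rewritten as $\Psi(g,t)\ge1$, where

$$\Psi(g,t)=\frac{2(1-g)^2}{g(1+tg)}\log\frac{1+tg}{\kappa}=\frac{2(1-g)^2}{1+tg}\int_{t-1}^{t}\frac{dx}{1+xg}.$$

This function decreases strictly in both arguments. By Lemma A.1, $g_2$ is continuous and nondecreasing in $t$. Hence $\Psi(g_2(t),t)$ is continuous and strictly decreasing, and it tends to zero as $t\to\infty$.

As $t\downarrow1$ we have $g_2(t)\to0$. Indeed, a positive limit $g_0$ would give $\lambda_+(g_0)\le\lambda(t)<1+t$ for every $t>1$. Then $\lambda_+(g_0)\le2$ at $t=1$, contrary to Lemma A.1(a). It follows that $\Psi(g_2(t),t)\to2$ as $t\downarrow1$.

There is therefore a unique $t_1\in(1,\infty)$ with $\Psi(g_2(t_1),t_1)=1$, and $g_2$ is infeasible exactly when $t\le t_1$. ■
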